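\documentclass[10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Mv}{\mathbf{M}}

\begin{document}

\title{Gram Matrix Approach to Gaussian Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the coding theorem of Ardestanizadeh, Minero, and Franceschetti for the $k$-receiver Gaussian broadcast channel with noiseless feedback. For distinct $a_1,\ldots,a_k$ outside the unit circle and noise covariance $K_z$, the rates $\log|a_j|$ are achieved with asymptotic average power $\tr(GK_z)$, where $G$ is the inverse of the Gram matrix of the $k$ sequences $(a_j^{-m})_{m\ge1}$. No result from optimal control or from the theory of Riccati equations is needed. The sum rate $\frac12\log(1+P\phi)$ for independent unit-variance noises follows by summing a geometric series. The largest pre-log over noise covariances of rank $r$, namely $k-r+1$, is also recovered. It is attained by complex noises of unit variance and by real noises of suitable variances, but not always by real noises of unit variance.
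\end{abstract}

\section{Introduction}

In the additive white Gaussian noise broadcast channel (AWGN-BC) with feedback, one scalar input carries independent messages to $k$ receivers, and the sender sees all past outputs. That feedback can enlarge the capacity region of a broadcast channel was discovered by Dueck~\cite{Dueck}, and for Gaussian noises by Ozarow and Leung~\cite{OL}. Following Elia~\cite{Elia} and Wu et al.~\cite{Wu}, Ardestanizadeh, Minero, and Franceschetti~\cite{AMF} derived a code for any number of receivers from linear quadratic Gaussian (LQG) control. Their main theorem expresses the power of this \emph{LQG code} through a discrete algebraic Riccati equation (DARE).

The proof in~\cite{AMF} takes the control law from LQG theory and the existence of a stabilizing solution of the DARE from Kim~\cite{Kim}. It then passes to the limit in a covariance recursion, computes mean square error exponents for continuous messages, and converts these into rates by an expurgation argument. The applications require, in addition, a lemma from~\cite{AWKJ} on circulant solutions of the DARE.

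In this paper, we replace these steps by one series,
\[
H=\sum_{m\ge1}v_mv_m',\qquad v_m=(a_1^{-m},\ldots,a_k^{-m})^T,
\]
where the $a_j$ are distinct points outside the unit circle. A shift of the summation index gives both the stability and the power of the code, and each receiver decodes by rounding. The DARE plays no part in the coding argument; we check afterwards that $H^{-1}$ is its only positive definite solution. This proves the main theorem of~\cite{AMF}, stated below as Theorem~\ref{thm:main}. The other two theorems of that paper are read off from the same series.

First, if the $a_j$ are equally spaced on a circle about the origin, then $v_1,\ldots,v_k$ are orthogonal and the series diagonalizes $H$. This gives the power gain for independent noises of unit variance (Theorem~\ref{thm:sym}).

Next, keeping a single term of the series gives $v_1'H^{-1}v_1\le1$. This shows that the bound $k-r+1$ on the pre-log is attained by some noise covariance of rank $r$ (Theorem~\ref{thm:prelog}). One qualification is needed here. The channel in~\cite{AMF} is introduced as real with unit noise variances, but the covariance used there to attain the bound is in general complex. We prove attainment for complex noises of unit variance, and also for real noises whose variances may differ. For real noises of unit variance it can fail (Remark~\ref{rem:real}).

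Finally, we describe the closest related work. The sum rate of Theorem~\ref{thm:sym} has since been obtained by interference nulling~\cite{ACL}, by posterior matching when a Hadamard matrix of order $k$ exists~\cite{TY}, and by duality with the multiple access channel~\cite{BSW}, which also proves it optimal among linear feedback codes. These derivations are for independent noises. Gastpar, Lapidoth, Steinberg, and Wigger~\cite{GLSW}, extending~\cite{WG}, achieved pre-log $k$ for real rank-one noises with distinct positive variances by combining noise cancellation with an outer code. We borrow the cancellation viewpoint from~\cite{GLSW,ACL}, and the $a_j$ in Section~\ref{sec:prelog} correspond to the receiver weights of~\cite{GLSW}.

The code itself is that of~\cite{AMF}, apart from the placement of the message points. A grid of message points goes back to Schalkwijk and Kailath~\cite{SK} and is used with Chebyshev's inequality in~\cite{AWKJ}. Stabilization by an inverse Gramian and the linearization of a Riccati equation by inversion are familiar in control; see~\cite{Kleinman,ZLD}, and~\cite{Han} for a related reduction in point-to-point communication. Our contribution is the short proof obtained by starting from the Gramian. None of the cited results is used in it.

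Section~\ref{sec:def} fixes the model, and Section~\ref{sec:p2p} explains the idea for one receiver. The main theorem is proved in Section~\ref{sec:code}. Sections~\ref{sec:sym} and~\ref{sec:prelog} treat independent and correlated noises, and Section~\ref{sec:con} concludes.

\section{Definitions}\label{sec:def}

A prime denotes the conjugate transpose, and logarithms are to base two. A matrix is \emph{stable} if its eigenvalues lie inside the unit circle. With $B=(1,\ldots,1)^T$, the outputs $\Yv_i=(Y_{1i},\ldots,Y_{ki})^T$ at time $i$ are
\begin{equation}\label{eq:channel}
\Yv_i=BX_i+\Zv_i .
\end{equation}
The noise vectors $\Zv_i$ are i.i.d., zero-mean Gaussian, and independent of the messages. Their covariance matrix $K_z$ has positive diagonal and may be singular. In the \emph{real} channel all quantities are real. In the \emph{complex} channel they are complex and $\Zv_i$ is circularly symmetric. Rates are counted per real dimension, so we put $d=1$ in the first case and $d=2$ in the second.

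\begin{defn}
A code of length $n$ and rates $(R_1,\ldots,R_k)$ has
\begin{enumerate}
\item independent uniform messages $\Mv=(M_1,\ldots,M_k)^T$, where $M_j$ takes $\lceil 2^{dnR_j}\rceil$ values,
\item an encoder that computes $X_i$ from $\Mv$ and the past outputs $\Yv^{i-1}=(\Yv_1,\ldots,\Yv_{i-1})$, and
\item $k$ decoders, the $j$-th of which estimates $M_j$ from $Y_{j1},\ldots,Y_{jn}$.
\end{enumerate}
\end{defn}

A rate vector is \emph{achievable} under power constraint $P$ if there are such codes for which the probability that some decoder errs tends to zero as $n\to\infty$, and
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E|X_i|^2\le P .
\]

\begin{defn}
The sum capacity $C_\Sigma(P,K_z)$ is the supremum of $\sum_jR_j$ over achievable rate vectors, and the pre-log is
\[
\gamma(K_z)=\limsup_{P\to\infty}\frac{C_\Sigma(P,K_z)}{\frac12\log(1+P)} .
\]
\end{defn}

It suffices to give the proofs for the complex channel. Indeed, if $K_z$ is real, two real inputs $\sqrt2\,\mathrm{Re}\,X$ and $\sqrt2\,\mathrm{Im}\,X$ simulate one complex input $X$. In the other direction, two independent copies of a real code, scaled by $1/\sqrt2$, can serve as the real and imaginary parts of a complex code. Both operations preserve rates and power.

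\section{Least Squares: Point-to-Point Channels}\label{sec:p2p}

This section is motivation only. Let $k=1$, $K_z=1$, and $a>1$, and suppose that the receiver computes $\sum_i a^{-i}Y_i$. The sender learns each noise sample $z$ one step late. It can remove that sample from the receiver's sum by adding $x_1,x_2,\ldots$ to its next inputs, provided that
\[
\sum_{m\ge1}a^{-m}x_m=-z .
\]
By the Cauchy--Schwarz inequality, the choice of least energy is $x_m=-a^{-m}z/H$, where $H=\sum_{m\ge1}a^{-2m}=1/(a^2-1)$. Its energy is $|z|^2/H$. One new sample arrives per channel use, so the power is $P=a^2-1$. The corrections left unfinished at time $n$ cause an error of order $a^{-n}$, which points to the rate $\log a=\frac12\log(1+P)$.

With $k$ receivers, one sequence $(x_m)$ must meet $k$ constraints $\sum_m a_j^{-m}x_m=-z_j$. The number $H$ then becomes the Gram matrix of these constraints.

\section{Explicit LQG Code: AWGN Broadcast Channel with Feedback}\label{sec:code}

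\subsection{Code Design Based on a Gram Matrix}

Let $a_1,\ldots,a_k$ be distinct complex numbers with $|a_j|>1$. Put $A=\diag(a_1,\ldots,a_k)$ and $v_m=A^{-m}B$, and define
\begin{equation}\label{eq:H}
H=\sum_{m\ge1}v_mv_m',\quad\text{that is,}\quad H_{jl}=\frac1{a_j\bar a_l-1}.
\end{equation}
The vectors $v_1,\ldots,v_k$ are linearly independent by the Vandermonde determinant, so $H$ is positive definite. Let
\begin{equation}\label{eq:GCF}
G=H^{-1},\qquad C=v_1'G,\qquad F=A-BC .
\end{equation}
The code of length $n$ and rates $R_j=\log|a_j|$ is as follows.
\begin{enumerate}
\item Messages: Identify the values of $M_j$ with distinct Gaussian integers whose real and imaginary parts lie in $[0,|a_j|^{n+1}]$. There are more than $|a_j|^{2n+2}$ such points. This is enough for $n$ complex channel uses, and also for $2n$ or $2n+1$ real ones, an odd last use being left idle.
\item Encoder: Start from $\Sv_1=n^{1/4}A^{-n}\Mv$, and for $i=1,\ldots,n$ set
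\begin{equation}\label{eq:enc}
X_i=-C\Sv_i,\qquad \Sv_{i+1}=A\Sv_i+\Yv_i .
\end{equation}
\item Decoders: Receiver $j$ outputs a Gaussian integer nearest to
\[
U_j=-n^{-1/4}\sum_{i=1}^n a_j^{n-i}Y_{ji}.
\]
\end{enumerate}

\subsection{Power and Probability of Error}

\begin{thm}[{\cite[Theorem~1]{AMF}}]\label{thm:main}
Let $a_1,\ldots,a_k$ be distinct with $|a_j|>1$. The code above achieves the rate vector $(\log|a_1|,\ldots,\log|a_k|)$ under power constraint
\begin{equation}\label{eq:P}
P=\tr(GK_z)=CK_sC' .
\end{equation}
Here $G$ is the unique positive definite solution of the DARE
\begin{equation}\label{eq:dare}
G=A'GA-A'GB(B'GB+1)^{-1}B'GA,
\end{equation}
the gain $C$ equals $(B'GB+1)^{-1}B'GA$, the matrix $F=A-BC$ is stable, and $K_s$ is the unique solution of
\begin{equation}\label{eq:dale}
K_s=FK_sF'+K_z .
\end{equation}
\end{thm}

The proof rests on one identity.

\begin{lem}\label{lem:key}
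The matrix $F$ is stable, and
\begin{equation}\label{eq:key}
\sum_{m\ge0}(CF^m)'(CF^m)=G .
\end{equation}
\end{lem}
\begin{IEEEproof}
Shifting the index in~\eqref{eq:H} gives
\[
AH=\sum_{m\ge0}v_mv_{m+1}'=Bv_1'+H(A')^{-1}.
\]
Multiplying on the right by $G$, we get $F=H(A')^{-1}H^{-1}$. So $F$ has eigenvalues $1/\bar a_j$ and is stable. Moreover, $CF^m=v_1'(A')^{-m}G=v_{m+1}'G$, so the sum in~\eqref{eq:key} is $GHG=G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $F$ is stable, iterating~\eqref{eq:dale} shows that its one solution is $K_s=\sum_{m\ge0}F^mK_z(F')^m$. Multiplying~\eqref{eq:key} by $K_z$ and taking traces gives $CK_sC'=\tr(GK_z)$.

Fix the messages. Then $\|\Sv_1\|=O(n^{1/4})$, uniformly in their values. By~\eqref{eq:channel} and~\eqref{eq:enc}, $\Sv_{i+1}=F\Sv_i+\Zv_i$. Hence $\Sv_{i+1}$ has mean $F^i\Sv_1$ and covariance $\sum_{m=0}^{i-1}F^mK_z(F')^m\preceq K_s$.

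\emph{Power.} It follows that $\E|X_{i+1}|^2\le|CF^i\Sv_1|^2+CK_sC'$. Summing and using~\eqref{eq:key},
\[
\sum_{i=1}^n\E|X_i|^2\le\Sv_1'G\Sv_1+nP=nP+O(\sqrt n).
\]

\emph{Error.} By~\eqref{eq:enc}, $\Sv_{n+1}=A^n\Sv_1+\sum_{i=1}^nA^{n-i}\Yv_i$, whose $j$-th entry is $n^{1/4}(M_j-U_j)$. Thus all decoders are correct if $\|\Sv_{n+1}\|<n^{1/4}/2$. By Chebyshev's inequality, the probability of error is at most
\[
\frac{4}{\sqrt n}\bigl(\|F^n\Sv_1\|^2+\tr K_s\bigr),
\]
which tends to zero because $F^n\to0$. This proves achievability.

\emph{Identification of $G$ and $C$.} For any positive definite $\Gamma$, multiplying out verifies the rank-one inversion formula
\begin{equation}\label{eq:inv}
(\Gamma^{-1}+BB')^{-1}=\Gamma-\Gamma B(B'\Gamma B+1)^{-1}B'\Gamma .
\end{equation}
So $\Gamma$ solves~\eqref{eq:dare} if and only if $\Gamma=A'(\Gamma^{-1}+BB')^{-1}A$, or equivalently
\[
A\Gamma^{-1}A'=\Gamma^{-1}+BB' .
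\]
Entry by entry, this says $(a_j\bar a_l-1)(\Gamma^{-1})_{jl}=1$, that is, $\Gamma^{-1}=H$. Lastly, take $\Gamma=G$ in~\eqref{eq:inv} and multiply by $B'$ on the left and $A$ on the right. This gives $(B'GB+1)^{-1}B'GA=B'(AHA')^{-1}A=v_1'G=C$.
\end{IEEEproof}

\begin{remark}
The factor $n^{1/4}$ separates the message points at an energy cost of $o(n)$. This is why the rates $\log|a_j|$ themselves are achieved, and not only all smaller rates.
\end{remark}

\begin{remark}
The optimality of the control~\cite[Lemma~4]{AMF} was not needed, but it follows from the usual completion of squares. By~\eqref{eq:dare} and the formula for $C$,
\begin{multline*}
|x|^2+(As+Bx)'G(As+Bx)\\
=s'Gs+(B'GB+1)|x+Cs|^2
\end{multline*}
for all $s$ and $x$. Consider any causal inputs that keep $\E\|\Sv_i\|^2$ bounded in the recursion $\Sv_{i+1}=A\Sv_i+\Yv_i$. The identity gives
\[
\E|X_i|^2\ge\tr(GK_z)+\E(\Sv_i'G\Sv_i)-\E(\Sv_{i+1}'G\Sv_{i+1}).
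\]
The sum over $i$ telescopes, so the asymptotic power is at least $\tr(GK_z)$.
\end{remark}

\section{Independent Noises: Power Gain}\label{sec:sym}

We now take $K_z=I$ and, for a real number $a>1$,
\begin{equation}\label{eq:symA}
a_j=a\,e^{2\pi\sqrt{-1}\,(j-1)/k},\qquad j=1,\ldots,k .
\end{equation}

\begin{thm}[{\cite[Theorem~2]{AMF}}]\label{thm:sym}
Let $K_z=I$ and $P>0$. The equation
\begin{equation}\label{eq:phi}
(1+P\phi)^{k-1}=\Bigl(1+\frac Pk\,\phi(k-\phi)\Bigr)^k
\end{equation}
has exactly one solution $\phi$ in $[1,k]$. With $a^{2k}=1+P\phi$ in~\eqref{eq:symA}, the LQG code achieves equal rates with sum $\frac12\log(1+P\phi)$ under power constraint $P$.
\end{thm}
\begin{IEEEproof}
Write $t=a^2$. For the choice~\eqref{eq:symA}, the vectors $v_1,\ldots,v_k$ are orthogonal, $\|v_m\|^2=kt^{-m}$, and $v_{m+k}=a^{-k}v_m$. Hence $H=(1-t^{-k})^{-1}\sum_{m=1}^kv_mv_m'$ has the eigenvalues $kt^{-m}/(1-t^{-k})$, $m=1,\ldots,k$, and
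\[
\tr G=p(t):=\frac{1-t^{-k}}{k}\,(t+t^2+\cdots+t^k).
\]
On $[1,\infty)$ the function $p$ increases continuously and strictly from $0$ to $\infty$. So $p(t)=P$ has exactly one root $t>1$.

To compare this equation with~\eqref{eq:phi}, let $\phi\in[1,k]$ and define $t>1$ by $t^k=1+P\phi$. Taking $k$-th roots turns~\eqref{eq:phi} into $t^{k-1}=t^k-(t^k-1)\phi/k$, that is,
\begin{equation}\label{eq:phit}
\phi=\frac{k}{1+t^{-1}+\cdots+t^{-(k-1)}} .
\end{equation}
With $\phi=(t^k-1)/P$, equation~\eqref{eq:phit} is the same as $p(t)=P$. Its right-hand side lies in $[1,k]$ for every $t>1$. So the root of $p(t)=P$ gives the one solution of~\eqref{eq:phi} in $[1,k]$. For this root, Theorem~\ref{thm:main} yields the sum rate $k\log a=\frac12\log(1+P\phi)$ under power constraint $\tr G=P$.
\end{IEEEproof}

\section{Correlated Noises: Pre-Log Gain}\label{sec:prelog}

\begin{thm}[{cf.\ \cite[Theorem~3]{AMF}}]\label{thm:prelog}
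If $K_z$ has positive diagonal and rank $r$, then
\[
\gamma(K_z)\le k-r+1 .
\]
For each $r\in\{1,\ldots,k\}$, the LQG code attains this bound on the complex channel for some $K_z$ of rank $r$ with unit diagonal, and on the real channel for some $K_z$ of rank $r$ with positive diagonal.
\end{thm}
\begin{IEEEproof}
The upper bound is the cut-set argument of~\cite{AMF}. Let $J$ be a set of receivers whose noise covariance $K_J$ is nonsingular. A subscript $J$ restricts a vector to these receivers, and we put $c_J=B_J'K_J^{-1}B_J$. Since
\[
h(\Yv_{J,i}\mid\Mv,\Yv_J^{i-1})\ge h(\Yv_{J,i}\mid\Mv,\Yv^{i-1})=h(\Zv_{J,i}),
\]
and the Gaussian law maximizes entropy for a given covariance,
\begin{align}
I(\Mv;\Yv_J^n)&\le\sum_{i=1}^n\bigl(h(\Yv_{J,i})-h(\Zv_{J,i})\bigr)\nonumber\\
&\le\sum_{i=1}^n\log\bigl(1+c_J\E|X_i|^2\bigr).\label{eq:cut}
\end{align}
Fano's and Jensen's inequalities now give $\sum_{j\in J}R_j\le\frac12\log(1+c_JP)$. Choose $r$ receivers with linearly independent noises as one set $J$, and let each of the other $k-r$ receivers form a set by itself. Adding these bounds gives $\gamma(K_z)\le k-r+1$.

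For attainment, let $q=k-r+1$ and let $z\in\mathbb{C}^q$ have distinct nonzero entries. The block diagonal matrix $K_z=\diag(zz',I_{r-1})$ has rank $r$. For $P>\max_j|z_j|^2$, serve only the first $q$ receivers, using Theorem~\ref{thm:main} with $a_j=\sqrt P/z_j$. Then $z=\sqrt P\,v_1$. From $G=GHG\succeq Gv_1v_1'G$ we get $v_1'Gv_1\ge(v_1'Gv_1)^2$, so the power is
\[
\tr(Gzz')=P\,v_1'Gv_1\le P .
\]
The sum rate is $\frac q2\log P-\sum_j\log|z_j|$, and therefore $\gamma(K_z)\ge q$. Take the $q$-th roots of unity as the $z_j$ for the complex channel, and $z_j=j$ for the real channel.
\end{IEEEproof}

\begin{remark}\label{rem:real}
One cannot always have $K_z$ both real and with unit diagonal. For $k=3$ and $r=1$, such a matrix is $zz'$ with $z\in\{-1,1\}^3$. Two receivers, say $1$ and $2$, then have the same output. So~\eqref{eq:cut} with $J=\{1\}$ gives $R_1+R_2\le\frac12\log(1+P)$, and $\gamma(K_z)\le2<k-r+1$.
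\end{remark}

\section{Conclusion}\label{sec:con}

The LQG code can be constructed and analyzed from the Gram matrix of $k$ geometric sequences. Shifting the series that defines this matrix proves the coding theorem of~\cite{AMF}. Summing it over its periods gives the power gain for independent noises of unit variance, and keeping its first term gives the pre-log $k-r+1$ for suitable covariances of rank $r$. The argument does not address whether nonlinear codes can achieve larger rates at finite power.

\end{document}
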